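# ON THE ROBUSTNESS THRESHOLD OF WELL-CONDITIONED NON-SYMMETRIC MATRIX STEP-SIZES FOR PAM AND QAM REGRESSORS

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much asymmetry a matrix step-size can have before an adaptive filter of length $M$ with QPSK regression vectors loses $l_2$-stability. If the Hermitian part of the matrix is positive definite with condition number $M^{o(1)}$, the answer is $M^{-M/2+o(M)}$. Below this level the energy gain is at most two, for all regressor and noise sequences and all normalized step-sizes up to one. Above it, every such real matrix diverges on a periodic noise-free sequence, however small the step-size. For PAM and QAM with $q+1$ levels per real dimension the threshold is $(q\sqrt M)^{-M+o(M)}$. The divergent sequences have no shift structure; a tapped delay line reproduces them if adaptation may pause.**

## I. Introduction

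Gradient type adaptive filters with a fixed Hermitian positive definite matrix step-size are robust [2]. Rupp [1] carried the energy analysis over to non-symmetric matrices. His robustness conditions involve the unknown parameter error at every instant, so they cannot be checked in advance. He closes by reporting worst-case simulations that suggest robustness for small step-sizes. Related work [3], [4] shows that asymmetric algorithms can diverge, even when they converge in the mean square sense. Simulations in [4] also indicate that a binary input can restore stability of a proportionate transversal filter. We therefore ask how far robustness extends under a finite alphabet, such as the QPSK symbols used in [1].

Let $M\ge2$. The parameter error vector obeys

$$\tilde{\mathbf w}_k=\tilde{\mathbf w}_{k-1}-2\mu_k\mathbf G\mathbf x_k(e_{a,k}+v_k),\qquad e_{a,k}=\mathbf x_k^H\tilde{\mathbf w}_{k-1},\tag{1}$$

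with nonzero regressors $\mathbf x_k$ and noise $v_k$. Write $\mathbf G=\mathbf S+\mathbf K$ with $\mathbf S$ Hermitian and $\mathbf K$ skew-Hermitian. Throughout, $\mathbf S>0$, its condition number is $\kappa$, and the *asymmetry* of $\mathbf G$ is the spectral norm

$$\tau=\|\mathbf S^{-1/2}\mathbf K\mathbf S^{-1/2}\|.$$

As in Method C of [1], the normalized step-size is $\alpha_k=2\mu_k\mathbf x_k^H\mathbf S\mathbf x_k$. The algorithm has *energy gain* at most $\Gamma$ if, for all initial errors, noise sequences, admitted regressor sequences and horizons,

$$\sum 2\mu_k|e_{a,k}|^2\le\Gamma\Big(\tilde{\mathbf w}_0^H\mathbf S^{-1}\tilde{\mathbf w}_0+\sum2\mu_k|v_k|^2\Big).\tag{2}$$

For an integer $q\ge1$, PAM regressors have entries in $\mathcal A_q=\{-q,-q+2,\dots,q\}$ and QAM regressors have entries in $\mathcal A_q+\mathrm j\mathcal A_q$. The case $q=1$ gives BPSK and QPSK.

Theorem 2.1 gives an explicit condition on $\tau$ under which (2) holds for any finite spanning set of regressors. Theorem 2.2 shows that, for PAM and QAM with $\kappa=M^{o(1)}$, its exponent cannot be improved for any real $\mathbf G$. We know of no earlier quantitative bound on this threshold.

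Several of our tools have precedents. Unrestricted iterations of relaxed projections onto finitely many subspaces of a finite-dimensional space have finite path length [5], and path length serves as a Lyapunov function in [6]. These facts would give some positive margin for $\tau$, but the correct order requires the determinant bound of Lemma 2.1. The scale $M^{M/2}$ is familiar from threshold gates and ill-conditioned binary matrices [7], [8]. A single such matrix does not suffice here, because divergence needs a closed loop with this resolution at every point. Following a curve by projections onto nearby lines is an idea used in [9], and our folding equations resemble those of [10].

## II. Stability Analysis

### A. Path Length of Projections

Let $\mathcal U$ be a finite set of unit vectors spanning $\mathbb C^M$. All subspaces in this subsection are spanned by subsets of $\mathcal U$, and $\mathbf P_V$ is the orthogonal projection onto $V$. Let $\nu(V)$ be the smallest square root of the Gram determinant of a basis of $V$ taken from $\mathcal U$. Put

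$$L_V=10^{\dim V-1}/\nu(V),\qquad L_{\{0\}}=0.$$

If $\mathbf u\in\mathcal U$ has distance $d>0$ from $W$, and $W'=W+\operatorname{span}\mathbf u$, then appending $\mathbf u$ to a minimizing basis gives

$$L_{W'}\ge10L_W/d.\tag{3}$$

In particular, $L_W\le L_V/10$ whenever $W\subsetneq V$.

Let $F_V(\mathbf w)$ be the supremum of the path length $\sum|\mathbf u_k^H\mathbf w_{k-1}|$ over all finite runs $\mathbf w_k=(\mathbf I-\mathbf u_k\mathbf u_k^H)\mathbf w_{k-1}$ with $\mathbf w_0=\mathbf w$ and $\mathbf u_k\in\mathcal U\cap V$. It is a supremum of seminorms, depends only on $\mathbf P_V\mathbf w$, and satisfies

$$F_V(\mathbf w)\ge|\mathbf u^H\mathbf w|+F_V(\mathbf w-\mathbf u\mathbf u^H\mathbf w),\qquad\mathbf u\in\mathcal U\cap V.\tag{4}$$

We prove $F_V(\mathbf w)\le L_V\|\mathbf P_V\mathbf w\|$ by induction on $\dim V$. Dimensions zero and one are immediate. For $\dim V\ge2$, put $\beta=0.4L_V$ and define on $V$

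$$\psi_W(\mathbf w)=F_W(\mathbf w)-\beta\|\mathbf P_W\mathbf w\|^2+\frac{2L_W^2}{\beta},\qquad\Psi(\mathbf w)=\beta\|\mathbf w\|^2+\max_{W\subsetneq V}\psi_W(\mathbf w).$$

With $a=\|\mathbf P_W\mathbf w\|$, the induction hypothesis gives

$$\psi_W(\mathbf w)\le\beta\Big(\frac{2L_W}\beta-a\Big)\Big(a+\frac{L_W}\beta\Big)\le\frac{9L_W^2}{4\beta}.\tag{5}$$

Since $\psi_{\{0\}}=0$, it follows that $0\le\max_W\psi_W\le0.06L_V$.

*Claim.* If $\|\mathbf w\|>1/2$, $\mathbf u\in\mathcal U\cap V$ and $\mathbf u^H\mathbf w=0$, then every maximizing $W$ contains $\mathbf u$.

Indeed, $\psi_{\operatorname{span}\mathbf u}(\mathbf w)=2/\beta>0$. Hence $W\ne\{0\}$, and (5) forces $a<2L_W/\beta$. Suppose $\mathbf u\notin W$, and write $\mathbf u=\mathbf P_W\mathbf u+d\mathbf n$ with a unit vector $\mathbf n\perp W$. Then $d|\mathbf n^H\mathbf w|\le a\sqrt{1-d^2}$, so by (3)

$$\|\mathbf P_{W'}\mathbf w\|\le a/d\le L_{W'}/(5\beta).$$

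If $W'=V$, this contradicts $\|\mathbf w\|>1/2$. Otherwise $\psi_{W'}(\mathbf w)\ge1.96L_{W'}^2/\beta\ge196L_W^2/\beta$, which contradicts maximality by (5). The claim follows.

Consider a projection step from $\mathbf w$ to $\mathbf w'$ along $\mathbf u$, with $\|\mathbf w'\|>1/2$, and let $W$ be a maximizer at $\mathbf w'$. Since $\mathbf u\in W$, the step preserves $\|\mathbf w\|^2-\|\mathbf P_W\mathbf w\|^2$. Then (4) yields $\Psi(\mathbf w)\ge\Psi(\mathbf w')+|\mathbf u^H\mathbf w|$.

For a run starting at a unit vector of $V$, the steps that end with norm above $1/2$ thus have total length at most $3\beta/4+0.06L_V=0.36L_V$. The next step has length at most $1\le0.1L_V$. So the run travels at most $L_V/2$ until its norm has halved. Rescaling and summing over successive halvings completes the induction.

For $V=\mathbb C^M$, convexity extends (4) to relaxed steps, and we have shown the following.

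**Lemma 2.1:** Let $\nu$ be the smallest nonzero value of $|\det[\mathbf u_1,\dots,\mathbf u_M]|$ with $\mathbf u_i\in\mathcal U$, and let $L\ge10^{M-1}/\nu$. There is a seminorm $F\le L\|\cdot\|$ such that

$$F(\mathbf w-\alpha\mathbf u\mathbf u^H\mathbf w)\le F(\mathbf w)-\alpha|\mathbf u^H\mathbf w|\qquad(\mathbf u\in\mathcal U,\ 0\le\alpha\le1).$$

### B. Robustness Below the Threshold

Substitute $\mathbf w_k=\mathbf S^{-1/2}\tilde{\mathbf w}_k$, $\mathbf u_k=\mathbf S^{1/2}\mathbf x_k/\|\mathbf S^{1/2}\mathbf x_k\|$ and $\bar v_k=v_k/\|\mathbf S^{1/2}\mathbf x_k\|$. Then (1) becomes

$$\mathbf w_k=\mathbf w_{k-1}-\alpha_k\mathbf H\mathbf u_k(e_k+\bar v_k),\qquad e_k=\mathbf u_k^H\mathbf w_{k-1},\tag{6}$$

where $\mathbf H=\mathbf I+\bar{\mathbf K}$ and $\bar{\mathbf K}=\mathbf S^{-1/2}\mathbf K\mathbf S^{-1/2}$. Fix a horizon, vectors $\mathbf u_k\in\mathcal U$ and step-sizes $\alpha_k\in[0,1]$. Let $\Gamma(\mathbf H)$ be the squared norm of the linear map from $(\mathbf w_0,\{\sqrt{\alpha_k}\bar v_k\})$ to $\{\sqrt{\alpha_k}e_k\}$. This is the best constant in (2) for these data.

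We first allow any $\mathbf H$ with $\|\mathbf H-\mathbf I\|\le1/(2L)$, noting that $L\ge10$. Without noise, Lemma 2.1 gives $F(\mathbf w_k)\le F(\mathbf w_{k-1})-\alpha_k|e_k|/2$. Hence

$$\sum\alpha_k|e_k|\le2L\|\mathbf w_0\|.\tag{7}$$

Also $\|\mathbf w_k\|\le\|\mathbf w_0\|+\|\mathbf H-\mathbf I\|\sum\alpha_i|e_i|\le2\|\mathbf w_0\|$, so $\sum\alpha_k|e_k|^2\le4L\|\mathbf w_0\|^2$.

With $\mathbf D_i=\mathbf I-\alpha_i\mathbf H\mathbf u_i\mathbf u_i^H$, the noise contributes $-\sum_{l<k}h_{kl}\alpha_l\bar v_l$ to $e_k$, where

$$h_{kl}=\mathbf u_k^H\mathbf D_{k-1}\cdots\mathbf D_{l+1}\mathbf H\mathbf u_l.$$

By (7), $\sum_k\alpha_k|h_{kl}|\le2.1L$. Let $\mathbf D_i'$ be $\mathbf D_i$ with $\mathbf H^H$ in place of $\mathbf H$. Since $\mathbf H^H\mathbf D_i^H=\mathbf D_i'\mathbf H^H$,

$$h_{kl}^*=\mathbf u_l^H\mathbf D'_{l+1}\cdots\mathbf D'_{k-1}\mathbf H^H\mathbf u_k.$$

Applying (7) in reversed time gives $\sum_l\alpha_l|h_{kl}|\le2.1L$. By Cauchy–Schwarz, these two bounds limit the noise energy gain to $(2.1L)^2$. Altogether,

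$$\Gamma(\mathbf H)\le4L+4.41L^2\le5L^2\le L^3.\tag{8}$$

If $\mathbf H$ is also Hermitian, the classical energy relation [2] does much better. The quantity $\mathbf w_k^H\mathbf H^{-1}\mathbf w_k$ changes in step $k$ by

$$\alpha_k\big(|\bar v_k|^2-|e_k|^2+(\alpha_k\mathbf u_k^H\mathbf H\mathbf u_k-1)|e_k+\bar v_k|^2\big)\le\alpha_k\big(1.1|\bar v_k|^2-0.9|e_k|^2\big).$$

Since $\|\mathbf H^{-1}\|\le1.1$, summation gives $\Gamma(\mathbf H)\le11/9$.

We now interpolate between the two bounds. For $\tau>0$ put $\mathbf H(z)=\mathbf I+z\bar{\mathbf K}/(2L\tau)$. The input-output map is polynomial in $z$, so $\ln\Gamma(\mathbf H(z))$ is subharmonic. On the right half of the unit disc it is at most $3\ln L$. On the imaginary diameter, where $\mathbf H(z)$ is Hermitian, it is at most $\ln(11/9)$.

The bounded harmonic function $\frac4\pi\Re\arctan z$ equals zero on that diameter and one on the arc. For $2L\tau<1$, the maximum principle (the two-constants theorem [11]) at $z=2L\tau$ therefore gives

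$$\ln\Gamma(\mathbf I+\bar{\mathbf K})\le\ln\frac{11}9+\frac{24}\pi\,\tau L\ln L.$$

The right side is below $\ln2$ when $\tau\le1/(16L\ln L)$.

Finally, PAM vectors, and QAM vectors divided by $1+\mathrm j$, have Gaussian integer entries of modulus at most $q$. A nonzero determinant of such vectors has modulus at least one. Thus $\nu\ge(q\sqrt{\kappa M})^{-M}$, and we may take $L=Y^M/10$ with $Y=10q\sqrt{\kappa M}$.

**Theorem 2.1:** Let the regressors lie in a finite spanning set, and let $L$ be as in Lemma 2.1 for the vectors $\mathbf S^{1/2}\mathbf x/\|\mathbf S^{1/2}\mathbf x\|$. For all step-size sequences $\alpha_k\in[0,1]$, Update (1) has energy gain

- at most $5L^2$ if $\tau\le1/(2L)$;
- at most $2$ if $\tau\le1/(16L\ln L)$.

For PAM and QAM regressors the gain is at most $2$ if

$$\tau\le\frac{Y^{-M}}{2M\ln Y},\qquad Y=10q\sqrt{\kappa M}.\tag{9}$$

### C. A Divergence Test

From here on $\mathbf G$ is real. A *step-size rule* is a choice $\mu_k=\mu(\mathbf x_k)>0$. This covers constant step-sizes and all six normalizations in [1, Table I]. We say that the algorithm *diverges* if some periodic regressor sequence makes $\tilde{\mathbf w}_k$ grow exponentially for some $\tilde{\mathbf w}_0$, without noise. Then $e_{a,k}$ is unbounded and (2) fails for every $\Gamma$. It suffices to treat PAM, since multiplication by $1+\mathrm j$ turns PAM vectors into QAM vectors.

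Let $\mathcal C$ be the closed convex hull of all finite products of the matrices $\mathbf I-2\mu(\mathbf x)\mathbf G\mathbf x\mathbf x^T$, including the empty product. It is closed under multiplication.

Suppose that all these finite products have spectral radius at most one. Then $|\operatorname{tr}\mathbf C|\le M$ on $\mathcal C$. For $\mathbf C\in\mathcal C$ with eigenvalues $\lambda_i$, the series $\sum_m\operatorname{tr}(\mathbf C^m)z^m=\sum_i(1-\lambda_iz)^{-1}$ converges for $|z|<1$, so all $|\lambda_i|\le1$. Consequently, *an element of $\mathcal C$ with spectral radius above one implies divergence.*

Call $\mathbf y\in\mathbb R^M\setminus\{0\}$ a *vertex* if $\mathbf y^\perp$ is spanned by regressors. Collect a basis of such regressors in $\mathbf X$. For small $\eta>0$, the matrix $\mathbf I-\eta\mathbf G\mathbf X\mathbf X^T$ lies in $\mathcal C$ and fixes $\mathbf y$. On the range of $\mathbf G\mathbf X$ it acts as $\mathbf I-\eta\mathbf X^T\mathbf G\mathbf X$, which is a strict contraction for small $\eta$ because $\mathbf X^T\mathbf S\mathbf X>0$. Its powers thus converge to

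$$\frac{\mathbf y\mathbf y^T\mathbf G^{-1}}{\mathbf y^T\mathbf G^{-1}\mathbf y}\in\mathcal C.\tag{10}$$

Write $\mathbf G^{-1}=\mathbf A+\mathbf T$ with $\mathbf A$ symmetric and $\mathbf T$ skew-symmetric. Here $\mathbf A=\mathbf G^{-1}\mathbf S\mathbf G^{-T}>0$, and we put $Q(\mathbf y)=\mathbf y^T\mathbf A\mathbf y$. The product of the projections (10) around a closed loop has the eigenvalue $\lambda$ below, which proves the next lemma.

**Lemma 2.2:** The algorithm diverges under every step-size rule if there are vertices $\mathbf y_0,\dots,\mathbf y_N=\mathbf y_0$ with

$$\lambda=\prod_{k=1}^N\frac{\mathbf y_k^T\mathbf A\mathbf y_{k-1}+\mathbf y_k^T\mathbf T\mathbf y_{k-1}}{\sqrt{Q(\mathbf y_k)Q(\mathbf y_{k-1})}}>1.\tag{11}$$

To produce vertices, call a form $\mathbf c^T\mathbf y$, or the equation $\mathbf c^T\mathbf y=0$, *admissible* if $\mathbf c\in\{0,\dots,q\}^M$. Both $q\mathbf 1$ and $q\mathbf 1-2\mathbf c$ lie in $\mathcal A_q^M$. Hence, if admissible equations together with $\mathbf 1^T\mathbf y=0$ define a line, its nonzero points are vertices. Signed permutations of the coordinates map vertices to vertices.

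### D. A Fine Grid of Vertices

Let $M$ be large. Choose a prime $p$ between $\sqrt M/\ln M$ and $2\sqrt M/\ln M$, and put $r=\lfloor p/\ln M\rfloor$. Let $h$ be the largest integer with

$$h(p^2+rp)+4p^2+2\le M.\tag{12}$$

Set $n=hp^2$, $R=qr$, $\rho=R^{-h}$ and $\delta=R^{-n}$. Then

$$r=M^{1/2-o(1)},\qquad h=\Theta(\ln^2M),\qquad n=(1-o(1))M.\tag{13}$$

We now name the coordinates of $\mathbf y$ and impose admissible equations on them.

*Multiplication.* Consider the $rp$ points of $\{1,\dots,r\}\times\mathbb F_p$ and the $p^2$ lines $\{(i,ai+b):1\le i\le r\}$, $a,b\in\mathbb F_p$. Two distinct lines share at most one point. A *block* consists of a coordinate $z_\ell$ for each line and a coordinate $\sigma_P$ for each point, subject to

$$\sigma_P+\sum_{\ell\ni P}z_\ell=0.$$

Given a line $\ell$ and an integer $0\le d\le R$, write $d=\sum_{P\in\ell}c_P$ with $c_P\in\{0,\dots,q\}$. The block equations imply

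$$\sum_{P\in\ell}c_P\Big(\sigma_P+\sum_{\ell'\ni P,\ \ell'\ne\ell}z_{\ell'}\Big)=-dz_\ell.\tag{14}$$

The left side is admissible, because each $\ell'$ occurs at most once.

*Scales.* Take $h$ disjoint blocks. Number their line coordinates $z_1,\dots,z_n$ by cycling through the blocks, so that any $h$ consecutive ones lie in different blocks. Add one coordinate $z_0$. By (14), the equations $z_{l-1}-Rz_l=0$ can be imposed in admissible form. They give $z_l=R^{-l}z_0$.

Let $1\le i\le p^2$ and let $0\le c\le1/\rho$ be an integer. Write $c=\sum_{l=1}^hd_lR^{h-l}$ with integers $0\le d_l\le R$. Add the forms (14) for $-d_lz_{(i-1)h+l}$, $l=1,\dots,h$. Their supports are disjoint, so

$$-c\rho^iz_0\quad\text{is the value of an admissible form on the blocks.}\tag{15}$$

*Folding.* For $s\in[0,1]\cap\delta\mathbb Z$ define

$$s_0=s,\qquad s_i=\operatorname{dist}(s_{i-1},\rho^i\mathbb Z),\quad1\le i\le p^2.$$

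All $s_i$ are multiples of $\delta=\rho^{p^2}$, so $s_{p^2}=0$. Since $0\le s_{i-1}\le\rho^{i-1}$, we have $s_{i-1}\pm s_i=c_i\rho^i$ for some sign and some integer $0\le c_i\le1/\rho$.

Introduce coordinates $\zeta_i,\bar\zeta_i$ for $0\le i<p^2$, with $\zeta_i+\bar\zeta_i=0$. For $1\le i\le p^2$ impose

$$\zeta_{i-1}+(\zeta_i\text{ or }\bar\zeta_i)-c_i\rho^iz_0=0,$$

choosing the middle term according to the sign and omitting it for $i=p^2$. By (15) these equations have admissible form. Solving them backwards gives $\zeta_i=s_iz_0$. Do the same for a second parameter $t$, with $2p^2$ new coordinates.

One further coordinate is determined by $\mathbf 1^T\mathbf y=0$. It does not depend on $s$ or $t$, because the folding coordinates cancel in pairs. All remaining coordinates are set to zero. By (12) there is room for the construction.

The equations define a line, and we take its point with $z_0=1$. All entries except the balancing coordinate have modulus at most one. Each $s_i$ is a 1-Lipschitz function of $s$, and for $i\ge1$ it vanishes on $\rho\mathbb Z$. We have obtained the following.

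**Lemma 2.3:** For $s,t\in[0,1]\cap\delta\mathbb Z$ there are vertices

$$\mathbf y(s,t)=\mathbf b+\boldsymbol\phi(s)+\boldsymbol\chi(t)$$

of norm at most $2M$. The three terms are supported on fixed disjoint sets of coordinates, and $\mathbf b$ has an entry of modulus one. The maps $\boldsymbol\phi,\boldsymbol\chi$ are $\sqrt M$-Lipschitz. On multiples of $\rho$ they equal $s\mathbf f$ and $t\mathbf g$, where $\mathbf f$ and $\mathbf g$ each have exactly two nonzero entries, both of modulus one.

### E. Divergence Above the Threshold

Assume $\kappa\le M^2$ and $\tau\ge\delta/\rho^2$.

*Large asymmetry.* If $\tau>2M\kappa$, then $\|\mathbf K\|>2M\|\mathbf S\|$. Averaging over random signs gives $\mathbf x,\mathbf x'\in\{\pm1\}^M$ with $|\mathbf x^T\mathbf K\mathbf x'|\ge\|\mathbf K\|_F>2M\|\mathbf S\|$. The projection $\mathbf I-\mathbf G\mathbf x\mathbf x^T/(\mathbf x^T\mathbf S\mathbf x)$ is a limit of powers of $\mathbf I-\eta\mathbf G\mathbf x\mathbf x^T$, so it lies in $\mathcal C$. The same holds for $\mathbf x'$. On the span of $\mathbf G\mathbf x$ and $\mathbf G\mathbf x'$, the product of the two projections has the eigenvalue

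$$\frac{(\mathbf x^T\mathbf S\mathbf x')^2-(\mathbf x^T\mathbf K\mathbf x')^2}{(\mathbf x^T\mathbf S\mathbf x)(\mathbf x'^T\mathbf S\mathbf x')}<-3.$$

The algorithm therefore diverges, and we may assume $\tau\le2M^3$.

*Normalization.* We write $O^*(x)$ for a term bounded by $M^Cx$ with an absolute constant $C$. Inverting $\mathbf G=\mathbf S^{1/2}(\mathbf I+\bar{\mathbf K})\mathbf S^{1/2}$ gives

$$\mathbf A=\mathbf S^{-1/2}(\mathbf I+\bar{\mathbf K}^T\bar{\mathbf K})^{-1}\mathbf S^{-1/2},\qquad\mathbf A^{-1}\mathbf T=-\mathbf S^{1/2}\bar{\mathbf K}\mathbf S^{-1/2}.$$

Thus $\mathbf A$ has condition number at most $\kappa(1+\tau^2)$, and the skew-symmetric matrix $\mathbf A^{-1/2}\mathbf T\mathbf A^{-1/2}$ has norm $\tau$. Scaling $\mathbf G$ does not affect (11), so let $\lambda_{\min}(\mathbf A)=1$. Then $\|\mathbf A\|=O^*(1)$ and $\tau\le\|\mathbf T\|=O^*(\tau)$.

Permute the coordinates in Lemma 2.3 so that a largest entry of $\mathbf T$ occurs in $\mathbf g^T\mathbf T\mathbf f$. Averaging the square of this expression over the four coordinate signs shows that, for some choice of signs,

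$$|\mathbf g^T\mathbf T\mathbf f|\ge\max|T_{il}|\ge\tau/M.\tag{16}$$

*The loop.* Let $\mathbf y_*$ be one of $\mathbf b$, $\mathbf b+\mathbf f$, $\mathbf b+\mathbf g$. These correspond to three corners of $[0,1]^2$. Take the square of side $\rho$ in that corner and traverse its boundary in steps of $\delta$. This gives $4\rho/\delta$ vertices with increments $\boldsymbol\Delta_k=\mathbf y_k-\mathbf y_{k-1}=O^*(\delta)$. On their convex hull, $1\le Q=O^*(1)$.

In each factor of (11), the first term is the cosine of an angle $O^*(\delta)$ in the inner product given by $\mathbf A$. With $\boldsymbol\xi(\mathbf y)=\mathbf T\mathbf y/Q(\mathbf y)$, the factor thus equals $1+\boldsymbol\Delta_k^T\boldsymbol\xi(\mathbf y_{k-1})+O^*(\delta^2)$. Taking logarithms and summing,

$$\ln\lambda=\oint\boldsymbol\xi^Td\mathbf y+O^*(\rho\delta),$$

where the integral is along the polygon through the vertices.

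Let $\mathbf J$ be the Jacobian of $\boldsymbol\xi$ at $\mathbf y_*$. The polygon has length $O^*(\rho)$, and on it

$$\boldsymbol\xi(\mathbf y)=\boldsymbol\xi(\mathbf y_*)+\mathbf J(\mathbf y-\mathbf y_*)+O^*(\tau\rho^2).$$

By Lemma 2.3, the images of the two $s$-sides of the square differ by the translation $\rho\mathbf g$, and each has net displacement $\pm\rho\mathbf f$. The same holds for the $t$-sides with $\mathbf f$ and $\mathbf g$ exchanged. The affine part can therefore be integrated exactly:

$$\ln\lambda=\pm\rho^2(\mathbf g^T\mathbf J\mathbf f-\mathbf f^T\mathbf J\mathbf g)+O^*(\tau\rho^3+\rho\delta).\tag{17}$$

We choose the orientation that makes the leading term nonnegative.

*Choice of the corner.* With $Q_*=Q(\mathbf y_*)$, we have $\mathbf J=\mathbf T/Q_*-2\mathbf T\mathbf y_*\mathbf y_*^T\mathbf A/Q_*^2$. Hence

$$\mathbf g^T\mathbf J\mathbf f-\mathbf f^T\mathbf J\mathbf g=\frac{2\,\mathbf y_*^T\mathbf A\mathbf d}{Q_*^2},\qquad\mathbf d=(\mathbf g^T\mathbf T\mathbf f)\mathbf y_*+(\mathbf y_*^T\mathbf T\mathbf g)\mathbf f+(\mathbf f^T\mathbf T\mathbf y_*)\mathbf g.$$

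By skew-symmetry, adding $\mathbf f$ or $\mathbf g$ to $\mathbf y_*$ leaves $\mathbf d$ unchanged, so $\mathbf d$ is the same at all three corners.

The vectors $\mathbf b,\mathbf f,\mathbf g$ are orthogonal and have norm at least one. Therefore $\|\mathbf d\|\ge\tau/M$ by (16), and the coefficients of $\mathbf d$ in this basis have modulus at most $\|\mathbf d\|$. In the basis $\mathbf b,\mathbf b+\mathbf f,\mathbf b+\mathbf g$, the moduli of its coefficients sum to at most $5\|\mathbf d\|$. It follows that

$$\|\mathbf d\|^2\le\mathbf d^T\mathbf A\mathbf d\le5\|\mathbf d\|\max_{\mathbf y_*}|\mathbf y_*^T\mathbf A\mathbf d|.$$

At the maximizing corner, (17) and $\delta\le\tau\rho^2$ give

$$\ln\lambda\ge\tau\rho^2\big(M^{-C}-M^C\rho\big)$$

for an absolute constant $C$. Since $\rho\le r^{-h}$ decays faster than every power of $M$, we get $\lambda>1$ for large $M$, and Lemma 2.2 applies.

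By (13), $\delta/\rho^2=(qr)^{-(n-2h)}=(q\sqrt M)^{-(1-o(1))M}$, uniformly in $q$. This proves the converse.

**Theorem 2.2:** For every $\varepsilon\in(0,1)$ there is an $M_0$ such that the following holds for all $M\ge M_0$ and $q\ge1$. Let $\mathbf G$ be real, with $\mathbf S>0$, $\kappa\le M^2$ and

$$\tau\ge(q\sqrt M)^{-(1-\varepsilon)M}.$$

Then, under every step-size rule, Update (1) diverges on a periodic sequence of PAM regressors, and also on one of QAM regressors.

### F. Consequences

For $\kappa=M^{o(1)}$, the right side of (9) is $(q\sqrt M)^{-(1+o(1))M}$. The two theorems then agree in the leading term of the exponent, whatever the direction of the real skew part $\mathbf K$.

The experiment of [1] uses $\mathbf G_a=(\mathbf I-a\mathbf Z)^{-1}$ with $0\le a\le1$, where $\mathbf Z$ has ones on its superdiagonal. Here $2\mathbf S=\mathbf I+[a^{|i-l|}]$ has eigenvalues in $[1,M+1]$, and $\|\mathbf K\|\ge a/2$. Thus $\kappa\le M+1$ and $\tau\ge a/(M+1)$. For $a\le1/4$ we have $\|\mathbf G_a-\mathbf I\|\le4a/3$, so $\kappa\le2$ and $\tau\le2a$. Both theorems therefore apply.

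**Corollary 2.1:** Fix $\varepsilon\in(0,1)$, let $M$ be sufficiently large, and use $\mathbf G_a$ with QPSK regressors.

- If $a\le M^{-(1+\varepsilon)M/2}$, the energy gain is at most two for all $\alpha_k\in[0,1]$.
- If $M^{-(1-\varepsilon)M/2}\le a\le1$, the algorithm diverges under every step-size rule.

Theorem 2.1 covers tapped delay lines without change. The divergent sequences can be loaded into a delay line by setting $\mu_k=0$ while the next vector is shifted in. Theorem 2.1 admits such step-sizes, so the threshold is also sharp for delay lines with time-variant step-sizes. We do not prove divergence for a delay line that adapts with constant $\alpha$ at every instant.

### G. Validation

Theorem 2.2 is asymptotic, so we treat the length $M=50$ of [1] directly, with $q=1$. Let $(c_1,\dots,c_{12})=(1,1,2,4,\dots,2^{10})$, whose sum is $m=2^{11}$. Form $\mathbf f$ from the groups $c_i(1,0,-1,0)$ and $\mathbf g$ from the groups $c_i(0,1,0,-1)$, each followed by two zeros.

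Their span is defined by admissible equations: opposite entries cancel, $c_i=\sum_{l<i}c_l$ for $i\ge2$, and the last two coordinates vanish. It lies in $\mathbf 1^\perp$. The subset sums of the entries of $\mathbf f$ cover all integers in $[-m,m]$, and so do those of $\mathbf g$. For integers with $\max(|s|,|t|)=m$, some admissible form thus takes the value $t$ on $\mathbf f$ and $-s$ on $\mathbf g$. Hence $s\mathbf f+t\mathbf g$ is a vertex.

In the basis $\mathbf f,\mathbf g$, the bilinear form of $\mathbf G_a^{-1}$, divided by $\|\mathbf f\|^2$, is

$$\begin{pmatrix}1&-a\\a\gamma&1\end{pmatrix},\qquad\gamma=\frac12\Big(1+\frac{\sum c_ic_{i+1}}{\sum c_i^2}\Big)\in\Big[\frac12,1\Big].$$

Its symmetric part has eigenvalues at least $3/4$ and determinant at most one. Its skew part has lower left entry at least $3a/4$.

Visit the integer points with $\max(|s|,|t|)=m$ counterclockwise. Consecutive points have determinant $m$. With $Q$ divided by $\|\mathbf f\|^2$, put $x=m/\sqrt{Q(\mathbf y_k)Q(\mathbf y_{k-1})}\le4/(3m)$. The angle between consecutive points is acute and has sine at most $x$. For $a\ge1/m$, every factor of (11) is therefore at least

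$$\sqrt{1-x^2}+\tfrac34ax\ge1-0.51x^2+\tfrac9{16}x^2>1.$$

**Corollary 2.2:** For $M=50$ and $2^{-11}\le a\le1$, the algorithm with matrix $\mathbf G_a$ diverges on a periodic sequence of QPSK regressors under every step-size rule.

## III. Conclusion

With a finite regressor alphabet, non-symmetric matrix step-sizes are robust under a condition that can be checked in advance. For PAM and QAM and a well-conditioned positive definite Hermitian part, the condition tolerates an asymmetry of $(q\sqrt M)^{-M+o(M)}$. Beyond this level every such real matrix diverges on some periodic regressor sequence, and reducing the step-size does not help. We leave open the sharp dependence on $\kappa$ and the threshold for delay lines with a constant normalized step-size.
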